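# Interior point systems for cone-preserving transformations: a polynomial method for central weights, and PPAD-hard noncentral weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Gowda proved that the system $x>0$, $y=Mx+q>0$, $x\circ y=w$ on a Euclidean Jordan algebra is solvable when $M$ is copositive and $q$ satisfies an interiority condition. We study the cost of solving it when $M$ maps the symmetric cone into itself and $q>0$. If $w>0$ is central, that is, scalar on each simple factor, the solution is unique and a high-order interior point method finds it in polynomial time. The number of iterations is logarithmic in a condition number and independent of the dimension. For every noncentral $w>0$, uniqueness fails for some such $M$ and $q$. Approximate solution is moreover PPAD-hard, even for self-adjoint $M$, in two settings. The first is the powers of a fixed algebra with a repeated noncentral weight having rational eigenvalues. The second is the semidefinite cone with bounded rational diagonal weights whose entries have a fixed positive spread. In particular, it is enough to change one entry of the weight $I$.

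**Keywords** Weighted LCPs · Interior point method · Euclidean Jordan algebra · Copositive linear transformation · PPAD

**Mathematics Subject Classification** 90C33 · 90C51 · 68Q17

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with unit $e$ and symmetric cone $V_+$. We write $x\ge0$ for $x\in V_+$, and $x>0$ when $x$ is interior to $V_+$. Weighted complementarity problems were introduced by Potra [19] and studied on $V$ by Chi, Gowda and Tao [4]. For a linear transformation $M$, an element $q$ and a weight $w>0$, the problem is the *interior point system* IPS$(M,w,q)$:

$$x>0,\quad y>0,\qquad x\circ y=w,\qquad y=Mx+q. \tag{1}$$

Our starting point is the following result, obtained by degree theory.

**Theorem 1** (Gowda [12], Theorem 2) *Suppose that $\langle x,Mx\rangle\ge0$ for all $x\ge0$. Suppose also that $\langle q,x\rangle>0$ for every nonzero $x\geq 0$ with $Mx\ge0$ and $\langle x,Mx\rangle=0$. Then (1) is solvable for every $w>0$.*

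Gowda left uniqueness aside, and suggested that the theorem might lead to interior point methods for copositive problems. The known complexity theory of such methods mainly concerns monotone and sufficient transformations; see [15] and, for recent progress, [7,16]. For monotone semidefinite problems, strict feasibility gives a unique solution of (1) for every $w>0$ [18].

Some limits in the copositive case are already known. On $\mathbb R^n$, LCPs with positive matrices and $q=-e$ contain bimatrix games, and so are PPAD-hard [3]. For symmetric positive matrices they are CLS-complete [9,11], although descent reaches accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ [20]. These obstacles belong to the unweighted problem. We ask how much difficulty comes from the weight.

To isolate it, we take $q>0$ and let $M$ be *cone-preserving*, meaning $M(V_+)\subseteq V_+$. Theorem 1 then applies, and zero is the only solution of the unweighted LCP. On $\mathbb R^n$, $M$ is an arbitrary nonnegative matrix and need not have the $\mathbf P_0$-property. For $w=e$, this class contains the quadratic vector and matrix Dyson equations on the imaginary axis [1,14]. Operator scaling [13] is the limit $q\to0$.

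The answer depends on whether $w$ is *central*, that is, a multiple of the unit on each simple factor of $V$. On $\mathbb R^n$ every weight is central. In the algebra $\mathcal S^n$ of real symmetric matrices, only the multiples of $I$ are.

For central weights, Theorem 2 gives a polynomial interior point method for every cone-preserving $M$ and $q>0$. Its iteration count does not involve the rank or the dimension of $V$. For noncentral weights, Theorem 3 shows that the same problem can be as hard as computing Brouwer fixed points, even when $M$ is self-adjoint. For example, fix any rational $\beta>0$. Given a self-adjoint completely positive $M$ on $\mathcal S^n$ and $Q>0$, it is PPAD-hard to find $X\geq 0$ satisfying

$$X\circ(MX+Q)=\operatorname{diag}(1+\beta,1,\dots,1)$$

to accuracy $1/n$. For $\beta=0$, any number of digits can be computed in polynomial time.

For matrix algebras and $w=e$, uniqueness and holomorphic dependence on $q$ go back to Helton, Rashid Far and Speicher [14]. Lemmas 1 and 2 adapt their idea. Power series steps in interior point methods appear in [17]. To our knowledge, the complexity bound of Theorem 2 and the hardness results are new.

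Section 2 collects the algebraic facts and the PPAD-hard problem that we use. Section 3 treats central weights and gives two corollaries. Section 4 proves the hardness theorem and ends with an example showing that uniqueness characterizes central weights.

## 2 Preliminaries

We use the trace inner product on $V$, and $\|x\|$ denotes the largest absolute value of an eigenvalue of $x$. An *$\varepsilon$-solution* of (1) is an $x\ge0$ with $\|x\circ(Mx+q)-w\|\le\varepsilon$. For our data, $Mx+q>0$ is then automatic.

Let $L_xz=x\circ z$ and $P(x)=2L_x^2-L_{x^2}$. The following facts are standard [8].

- For $x>0$, $L_x$ is invertible and $P(x)$ maps $V_+$ onto itself. Also $P(x)x^{-1}=x$ and $L_{x^{-1}}=L_xP(x)^{-1}$.
- If $0<x\le y$, then $y^{-1}\le x^{-1}$.
- In $V+iV$, every $z$ with $\operatorname{Re}z>0$ is invertible, and $\operatorname{Re}z^{-1}>0$ ([8], Theorem X.1.1).

Statements about bit complexity refer to the standard bases of the simple algebras, in which the structure constants are rational.

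### 2.1 Subalgebras and noncentral weights

**Proposition 1** *Let $B$ be a subalgebra of $V$ with unit $c$, and let $\pi$ be the orthogonal projection onto $B$. Let $M_B$ be self-adjoint and cone-preserving on $B$, and let $q_B>0$ in $B$. Put*

$$M=M_B\pi,\qquad q=q_B+(e-c).$$

*Then $M$ is self-adjoint and cone-preserving on $V$, and $q>0$. If $x$ is an $\varepsilon$-solution of* IPS$(M,w,q)$*, then $\pi x$ is an $\varepsilon$-solution of* IPS$(M_B,\pi w,q_B)$.

*Proof* The cone $B_+$ is self-dual in $B$ and lies in $V_+$, so $\pi(V_+)\subseteq B_+$. The assertions about $M$ and $q$ follow. Since $\pi e=c$, we also have $\|\pi z\|\le\|z\|$ for all $z$.

Put $y=Mx+q$ and $y_B=M_B\pi x+q_B$. For $b\in B$ we have $y\circ b=y_B\circ b\in B$. Hence

$$\langle x\circ y,b\rangle=\langle x,y_B\circ b\rangle=\langle \pi x\circ y_B,b\rangle .$$

Thus $\pi(x\circ y-w)=\pi x\circ y_B-\pi w$. □

Suppose that $w>0$ is not central. In some simple factor, $w$ has eigenvalues $\omega_1>\omega_2$, with primitive idempotents $c_1,c_2$. Their joint Peirce space contains an element $v$ with $v^2=c_1+c_2$ ([8], Chapter IV). Consequently,

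$$B_0=\operatorname{span}\{c_1,c_2,v\}\cong\mathcal S^2, \tag{2}$$

and the isomorphism is an isometry. The projection of $w$ onto $B_0$ corresponds to $\operatorname{diag}(\omega_1,\omega_2)$. If the roles of $c_1$ and $c_2$ are exchanged, it corresponds to $\operatorname{diag}(\omega_2,\omega_1)$.

### 2.2 A PPAD-hard problem

An instance of Pure-Circuit consists of nodes and gates, and every node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Deligkas, Fearnley, Hollender and Melissourgos [6] proved that finding a solution is PPAD-complete. We may assume that each node is used as an input at most once. To arrange this, attach a tree of PURIFY gates to the node and give each use its own leaf.

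Throughout the paper, $\nu=10^{-3}$.

**Proposition 2** *The following problem is PPAD-hard. The input is an integer matrix $(a_{jl})$ of order $N$, with absolute row sums at most $4$ and absolute column sums at most $8$, together with integers $b_j$ satisfying $|b_j|\le3$. The task is to find $s\in\mathbb R^N_+$ such that*

$$\Big|\,s_j(1+\nu s_j)-|f_j|\,\Big|\le\nu\quad\text{for all }j,\qquad\text{where } f_j=b_j+\sum_l a_{jl}s_l. \tag{3}$$

*Proof* Give each node $i$ two variables $s_{i+},s_{i-}$, and put $z_i=(s_{i+}-s_{i-})/2$. For a NOR gate with inputs $k,l$ and output $i$, put $u_i=-2z_k-2z_l-2$. For a PURIFY gate with input $k$ and outputs $i,i'$, put $u_i=4z_k+1$ and $u_{i'}=4z_k-1$. Finally let $f_{i\pm}=u_i\pm1$. The coefficients satisfy the stated bounds.

Suppose that (3) holds. The function $s+\nu s^2$ has slope at least one on $\mathbb R_+$, so $|z_i|\le1+\nu$. It follows that $s_j\le8$, and then that $\big|s_j-|f_j|\big|\le65\nu<1/4$. Hence $z_i$ is within $1/4$ of $(|u_i+1|-|u_i-1|)/2$, which is the projection of $u_i$ onto $[-1,1]$.

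Give node $i$ the value $1$ if $z_i\ge3/4$, the value $0$ if $z_i\le-3/4$, and $\bot$ otherwise. Then $u_i\ge1$ forces the value $1$, and $u_i\le-1$ forces the value $0$.

At a NOR gate, two inputs equal to $0$ give $u_i\ge1$. An input equal to $1$ gives $z_k+z_l\ge-1/2$, so $u_i\le-1$. At a PURIFY gate, either $u_i\ge1$ or $u_{i'}\le-1$. If $|z_k|\ge3/4$, both of these numbers have the sign of $z_k$ and modulus at least $2$. All gates are therefore satisfied. □

## 3 The main algorithmic result

**Theorem 2** *Let $M$ be cone-preserving, let $q>0$, and let $w>0$ be central. Then (1) has a unique solution $x^*$.*

*Let $\kappa\geq 0$ satisfy $M(w\circ q^{-1})\le\kappa q$, and let $0<\varepsilon<1$. The method below finds $x$ with*

$$(1-\varepsilon)x^*\le x\le(1+\varepsilon)x^*$$

*in $O(\log(2+\kappa))$ iterations. Each iteration factors one Newton matrix, solves $K=O(\log((2+\kappa)/\varepsilon))$ systems with it, and forms $O(K^2)$ Jordan products. The implied constants are absolute. For rational data, the running time is polynomial in the input length and $\log(1/\varepsilon)$.*

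Multiplication by $w^{-1}$ scales each simple factor by a positive number. We may therefore replace $(M,w,q)$ by $(L_w^{-1}M,e,L_w^{-1}q)$. This changes neither the solutions $x$ nor $\kappa$. We assume $w=e$ until the end of the proof, so that (1) reads $x^{-1}=Mx+q$.

**Lemma 1** *For each $p>0$, the equation $x^{-1}=Mx+p$ has exactly one solution $x(p)>0$. The iterates of $\Phi(x)=(Mx+p)^{-1}$ converge to it from every $x>0$.*

*Proof* Theorem 1 gives existence. Choose $k\geq 0$ with $Mp^{-1}\le kp$. All values of $\Phi$ lie in the set $\{v:0<v\le p^{-1}\}$. On this set $Mv\le kp$, and so $Mv\le\frac{k}{1+k}(Mv+p)$.

Let $u,v$ lie in this set, with $u\le\lambda v$ and $v\le\lambda u$ for some $\lambda\ge1$. Then

$$Mu+p\le Mv+p+(\lambda-1)Mv\le\lambda'(Mv+p),\qquad \lambda'=1+\tfrac{k}{1+k}(\lambda-1).$$

Thus $\Phi(v)\le\lambda'\Phi(u)$, and likewise $\Phi(u)\le\lambda'\Phi(v)$. Taking $v$ to be a solution and iterating proves convergence and uniqueness. □

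This argument bounds the number of fixed point steps only by a multiple of $1+\kappa$, which can be exponential in the input length. The next estimate permits much longer steps.

**Lemma 2** *Let $p>0$, $x=x(p)$ and $-p\le d\le p$. For $-1<\zeta<1$,*

$$x(p+\zeta d)=x+\sum_{k\ge1}\zeta^kx_k,\qquad\text{with}\quad -2x\le x_k\le2x .$$

*Proof* On the complex disc $|\zeta|<1$, define

$$z_0(\zeta)=x,\qquad z_{i+1}(\zeta)=\big(Mz_i(\zeta)+p+\zeta d\big)^{-1}.$$

We have $\operatorname{Re}(p+\zeta d)>0$, and $M$ preserves $V_+$. By induction, each $z_i$ is holomorphic, has positive real part, is real on $(-1,1)$, and satisfies $z_i(0)=x$.

Carathéodory's inequality states that if $\sum_k\alpha_k\zeta^k$ has positive real part on the unit disc, then $|\alpha_k|\le2\operatorname{Re}\alpha_0$ for $k\geq 1$. Apply it to $\langle c,z_i(\zeta)\rangle$ for each nonzero $c\ge0$. By self-duality, every Taylor coefficient of $z_i$ lies between $-2x$ and $2x$.

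Pass to a subsequence along which all the coefficients converge. The series then converge throughout the disc, by dominated convergence. For real $\zeta$, Lemma 1 identifies the limit as $x(p+\zeta d)$. □

**The method.** Put $\theta=\min\{\varepsilon,\,1/(24(1+\kappa))\}$. Let $J,K$ be the least positive integers with

$$4^J\ge8\kappa,\qquad 3(1+\kappa)(5/9)^K\le\theta.$$

Start from $\eta=2^J$ and $x=q^{-1}/\eta$. Repeat the following steps $J$ times.

1. Put $p=x^{-1}-Mx$, $d=\frac\eta2q-p$ and $H=L_{x^{-1}}+L_xM$.
2. Solve $Hx_1=-x\circ d$, and put $y_1=Mx_1+d$. For $k=2,\dots,K$, compute $x_k$ and $y_k$ from
$$Hx_k=-\sum_{i=1}^{k-1}x_i\circ y_{k-i},\qquad y_k=Mx_k.$$
3. Replace $x$ by $x_+=x+x_1+\dots+x_K$, and replace $\eta$ by $\eta/2$.

The point $x(\eta q)/\eta$ solves IPS$(M,\eta^{-2}e,q)$. Up to this scaling, the method follows the central path away from the solution of the LCP.

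*Proof of Theorem 2* Uniqueness is in Lemma 1. We show that the method maintains

$$x>0,\qquad \tfrac78\eta q\le x^{-1}-Mx\le\tfrac98\eta q. \tag{4}$$

Initially $x^{-1}-Mx=\eta q-Mq^{-1}/\eta$, so (4) follows from $\eta^2\ge8\kappa$.

Assume (4), so that $p>0$ and $x=x(p)$. The transformation $P(x)M$ preserves the cone and sends $x$ to $x-P(x)p<x$. Its spectral radius is therefore less than one. Hence $H=L_xP(x)^{-1}(I+P(x)M)$ is invertible.

By (4), $-\frac59p\le d\le0$. Apply Lemma 2 to $\frac95d$. The $k$th Taylor coefficient of $x(p+\zeta d)$ lies between $\pm2(5/9)^kx$, and the expansion is valid at $\zeta=1$. Comparing powers of $\zeta$ in

$$x(p+\zeta d)\circ\big(Mx(p+\zeta d)+p+\zeta d\big)=e$$

shows that Step 2 computes exactly these coefficients.

Put $\eta'=\eta/2\ge1$ and $\hat x=x(\eta'q)$. Summing the tail of the series gives

$$\pm(x_+-\hat x)\le\tfrac52(5/9)^Kx.$$

Since $\hat x\le q^{-1}/\eta'$, we have

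$$\hat x^{-1}=M\hat x+\eta'q\le(1+\kappa)\eta'q. \tag{5}$$

Together with (4), this gives $x\le p^{-1}\le\frac{4}{7\eta'}q^{-1}\le\frac47(1+\kappa)\hat x$. Therefore $\pm(x_+-\hat x)\le\frac\theta2\hat x$. We allow a rounding error of the same size and use only

$$(1-\theta)\hat x\le x_+\le(1+\theta)\hat x. \tag{6}$$

It follows that $x_+>0$ and that

$$\pm(x_+^{-1}-\hat x^{-1})\le2\theta\hat x^{-1},\qquad \pm M(x_+-\hat x)\le\theta M\hat x\le\theta\hat x^{-1}.$$

By (5) and the choice of $\theta$,

$$\pm(x_+^{-1}-Mx_+-\eta'q)\le3\theta(1+\kappa)\eta'q\le\tfrac18\eta'q .$$

This restores (4). In the last iteration $\eta'=1$, and (6) is the required estimate.

For rational data we can choose $\kappa$ with $\log(2+\kappa)$ polynomial in the input length. By (5) and the bound $\hat x\le q^{-1}/\eta'$, rounding each iterate to polynomially many bits preserves (6). Within an iteration, the entries of $x_k$ are polynomials of degree $O(k)$ in the entries of $H^{-1},M,x,d$ and the structure constants. They also satisfy $\pm x_k\le2x$. Hence they have polynomial bit length. □

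The method extends to the scaling problem $q=0$.

**Corollary 1** *Let $M$ be cone-preserving, with $\|Me\|=1$. Suppose that $\bar x\circ M\bar x=e$ for some $\bar x>0$ with $\|\bar x\|\,\|\bar x^{-1}\|\le\chi$. Given $\chi$ and $0<\varepsilon<1$, the method finds $x>0$ with*

$$(1-\varepsilon)x^{-1}\le Mx\le x^{-1}$$

*using $J,K=O(\log(2\chi/\varepsilon))$.*

*Proof* Apply Theorem 2 with $w=e$, $q=\delta e$, $\delta=\varepsilon/(2\chi^{3/2})$ and $\kappa=\delta^{-2}$. Let $l$ and $u$ be the smallest and largest eigenvalues of $\bar x$. Since $Me\le M\bar x/l\le l^{-2}e$, we have $l\le1$ and $u\le\chi$.

Let $a,b$ be the best constants in $a\bar x\le x^*\le b\bar x$. Then

$$(a+\delta l)\bar x^{-1}\le (x^*)^{-1}\le(b+\delta u)\bar x^{-1},$$

so $b(a+\delta l)\le1\le a(b+\delta u)$. Thus $ab\le1$ and $b\le\chi a$. This gives $b\le\sqrt\chi$ and $x^*\le\chi^{3/2}e$. By (4) and (6), the last iterate satisfies $0<x^{-1}-Mx\le\frac98\delta e\le\varepsilon x^{-1}$. □

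The method also handles nonscalar weights on $\mathcal S^n$ if they are imposed through a Cholesky factor, as proposed by Chua [5]. The lifting below follows an idea used by Franks [10] for operator scaling.

**Corollary 2** *Let $M$ be cone-preserving on $\mathcal S^n$ and let $Q>0$. Let $w=\operatorname{diag}(w_1,\dots,w_n)$ with $w_1\ge\dots\ge w_n>0$. There is a unique $X>0$ with $L^TXL=w$, where $MX+Q=LL^T$ is the Cholesky factorization. It can be computed within the bounds of Theorem 2, for any $\kappa$ with $w_1M(Q^{-1})\le\kappa Q$.*

*Proof* Put $Y=MX+Q$ and $\delta_i=w_i-w_{i+1}$, with $w_{n+1}=0$. Let $Y_{[i]}$ be the leading block of $Y$ of order $i$. Since $L$ is lower triangular,

$$L^{-T}wL^{-1}=\sum_i\delta_i\,\big(Y_{[i]}^{-1}\oplus0\big).$$

Introduce a variable $X_i\in\mathcal S^i$ for each $i$ with $\delta_i>0$, and write $X=\sum_i(X_i\oplus0)$. The problem becomes $X_i>0$, $X_i\circ Y_{[i]}=\delta_iI$. This is a system (1) on a product algebra, with a cone-preserving transformation and a central weight. The stated $\kappa$ is admissible because $\sum_i\delta_i(Q_{[i]}^{-1}\oplus0)\le w_1Q^{-1}$. □

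**Remarks.** (1) Taking $M(X,Z)=(T^*Z,TX)$ in Corollary 1 gives operator scaling for a positive map $T$. For completely positive $T$, algorithms polynomial in $\log(1/\varepsilon)$ are known [2]. They minimize a geodesically convex function. Theorem 2 and its corollaries need no such function, and $M$ need not be self-adjoint.

## 4 The main hardness result

**Theorem 3** *Finding an $\varepsilon$-solution of (1), given a self-adjoint cone-preserving $M$ and $q>0$, is PPAD-hard in each of the following settings.*

*(a) Fix any Euclidean Jordan algebra $V_0$ and any noncentral $\omega>0$ in $V_0$ with rational eigenvalues. Use standard coordinates in which $\omega$ is diagonal. Take $V=V_0^k$ and $w=(\omega,\dots,\omega)$, where $k$ is part of the input. Hardness holds for a constant $\varepsilon>0$, with $Me\le Ce$ and $C^{-1}e\le q\le Ce$. Both $\varepsilon$ and $C$ depend only on $\omega$.*

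*(b) Fix $\beta>0$ and $\Lambda>1$. Fix any sequence of rational diagonal weights $w^{(n)}\in\mathcal S^n$, $n\geq 2$, computable in time polynomial in $n$. Assume that their diagonal entries lie in $[1,\Lambda]$, and that the largest and smallest differ by at least $\beta$. Take $V=\mathcal S^n$ and $w=w^{(n)}$. Hardness holds for $\varepsilon=1/n$, with $M$ completely positive, $Me\le ne$ and $n^{-5}e\le q\le ne$.*

The proof has two parts. Lemma 3 encodes (3) using a weight of rank one in each simple factor. Lemma 4 obtains such a weight by subtracting the given weights from one another.

Fix an instance of (3), and let $m=1$ or $m=N$. Let $W$ be the algebra of block diagonal symmetric matrices with $N/m$ blocks of order $m+1$. In each block, call one index the *hub* and the others *leaves*. Number the leaves $1,\dots,N$. In a formula involving a leaf $j$, the letter $o$ denotes its hub. Let $E_{ij}$ be the matrix units, and put

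$$h=\sum_{\text{hubs }o}E_{oo}.$$

For a small parameter $t>0$, put $\gamma=\nu^2t^{-4}$ and

$$D_j=\gamma^{-1/2}E_{oo}-\gamma^{1/2}E_{jj},\qquad C_{jl}=\nu|a_{jl}|\,(t^3E_{oo}+t^{-3}E_{jj})+\nu a_{jl}(E_{oj}+E_{jo}).$$

Each $C_{jl}$ is positive semidefinite. Define $G=G_0+G_1$ and $Q$ by

$$\begin{aligned}
G_0X&=\sum_jD_jXD_j+\Big(1-\frac m\gamma\Big)\sum_oE_{oo}XE_{oo},\\
G_1X&=\sum_{j,l}\big(X_{ll}\,C_{jl}+\langle C_{jl},X\rangle E_{ll}\big),\\
Q&=t^2h+\sum_j\big(t^3E_{jj}+t^6b_j(E_{oj}+E_{jo})\big).
\end{aligned}$$

These data are rational when $t$ is. The first term of $G_1$ transmits the coefficients $a_{jl}$. The second is its adjoint. The powers of $t$ are chosen to make the effect of the adjoint negligible, so that a self-adjoint transformation can encode a nonsymmetric matrix.

**Lemma 3** *There is an absolute constant $t_0>0$ such that the following holds for $0<t\le\min\{t_0,1/m\}$. The transformation $G$ is self-adjoint and completely positive, $\|G(I)\|=O(t^{-4})$, and $\frac12t^3I\le Q\le I$. If*

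$$X\ge0,\qquad\|X\circ(GX+Q)-h\|\le t^9, \tag{7}$$

*then $s_j=\nu t^{-6}X_{jj}$ satisfies (3).*

*Proof* All implied constants in this proof are absolute. For small $t$ we have $m\le\gamma$, so the displayed forms of $G_0$ and $G_1$ are self-adjoint and completely positive. The row and column bounds on $(a_{jl})$ give $\|G(I)\|=O(t^{-4})$. The off-diagonal part of $Q$ has norm at most $3t^6\sqrt m$, which gives the bounds on $Q$.

Put $U=G_1X+Q\ge0$ and $Y=GX+Q$. The entries of $Y$ between distinct leaves vanish. The remaining entries are

$$Y_{oo}=X_{oo}+U_{oo},\qquad Y_{oj}=-X_{oj}+U_{oj},\qquad Y_{jj}=\gamma X_{jj}+U_{jj},$$

where

$$U_{oj}=t^6b_j+\nu\sum_la_{jl}X_{ll}=t^6f_j .$$

The $(o,o)$, $(j,j)$ and $(o,j)$ entries of (7) give

$$X_{oo}Y_{oo}+\sum_lX_{ol}Y_{ol}=1+O(t^9), \tag{8}$$

$$X_{jj}Y_{jj}=X_{oj}^2-X_{oj}U_{oj}+O(t^9), \tag{9}$$

$$X_{oo}U_{oj}+X_{oj}(U_{oo}+Y_{jj})+\sum_lX_{jl}Y_{ol}=O(t^9). \tag{10}$$

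The sums in (8) and (10) run over the leaves of the block. In (10), the two terms $\pm X_{oo}X_{oj}$ have cancelled.

*Step 1: bounds valid for every $X$ satisfying (7).* Taking maxima over all blocks, put

$$\alpha=\max_oX_{oo},\qquad\sigma=\max_jX_{jj},\qquad p=\max\Big\{t^4,\ \max_j|X_{oj}|\Big\}.$$

We have $|U_{oj}|\le3t^6+\sigma$ and $Y_{jj}\ge\gamma X_{jj}$. Hence (9) gives $\gamma\sigma^2\le2p^2+p\sigma$. Therefore

$$\sigma\le2p/\sqrt\gamma=O(t^2p),\qquad U_{oj}=O(t^2p),\qquad|Y_{oj}|\le2p. \tag{11}$$

Suppose that $p>t^4$, and choose $j$ with $|X_{oj}|=p$. By (9) and (11), $X_{jj}Y_{jj}\ge p^2/4$. Since $Y_{jj}^2\ge\gamma X_{jj}Y_{jj}$, we obtain $Y_{jj}\ge\nu p/(2t^2)$. Also $U_{oo}\geq 0$, and $X\ge0$ gives $|X_{jl}|\le\sigma$. Thus (10) yields

$$\frac{\nu p^2}{2t^2}\le O\big(\alpha t^2p+mt^2p^2+t^9\big)=O\big(\alpha t^2p+tp^2\big).$$

For small $t$, this implies $p=O(\alpha t^4)$. So in all cases $p=O((1+\alpha)t^4)$.

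Now (8) gives $\alpha^2\le2+2mp^2\le2+O(t^7(1+\alpha)^2)$. For small $t$ we conclude that

$$\alpha\le2,\qquad p=O(t^4),\qquad\sigma=O(t^6). \tag{12}$$

*Step 2: the leading terms.* Put $\xi_j=t^{-4}X_{oj}$. By (12), the numbers $\xi_j$, $s_j$ and $f_j$ are $O(1)$. The definition of $G_1$ gives

$$U_{oo}=t^2+O(mt^9),\qquad U_{jj}=t^3+\nu t^{-3}\sum_l|a_{jl}|X_{ll}+\sum_l\langle C_{lj},X\rangle=O(t^3).$$

Hence $Y_{jj}=t^2(\nu s_j+O(t))$, and (8) gives $X_{oo}=1+O(t^2)$.

Divide (9) by $t^8$ and (10) by $t^6$. The result is

$$s_j^2=\xi_j^2+O(t),\qquad f_j+\xi_j(1+\nu s_j)=O(t).$$

Since $s_j\ge0$, the first relation gives $s_j=|\xi_j|+O(\sqrt t)$. The second then gives $s_j(1+\nu s_j)=|f_j|+O(\sqrt t)$. This is (3) once $t_0$ is small enough. □

We now subtract weights. Suppose that $g,g'>0$ in $W$, positive integers $r,r'$ and a number $\rho>0$ satisfy

$$rg-r'g'=\rho h. \tag{13}$$

On $W^{r+r'}$, use variables $x_1,\dots,x_r$ with weight $g$, and variables $x'_1,\dots,x'_{r'}$ with weight $g'$. Put $X=\sum_i x_i$ and $X'=\sum_i x_i'$. Define the affine map in (1) by

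$$y_i=X'+\rho\,(GX+Q)\quad(i\le r),\qquad y_i'=X+t^{50}I\quad(i\le r'). \tag{14}$$

Its linear part is the Hessian of $\langle X,X'\rangle+\frac\rho2\langle X,GX\rangle$, so it is self-adjoint. It is also completely positive, and the constant term is positive definite.

**Lemma 4** *Let $\Gamma$ bound $r$, $r'$, $\|g\|$, $\|g'\|$, $\rho$ and $1/\rho$. There is $t_1\in(0,t_0]$, depending only on $\Gamma$, with the following property. If $t\le\min\{t_1,1/m\}$, then for every $t^{10}$-solution of the system defined by (14), the matrix $X$ satisfies (7).*

*Proof* Implied constants may now depend on $\Gamma$. Put $Y=GX+Q$. Adding the equations in each group gives

$$X\circ X'+\rho\,X\circ Y=rg+O(t^{10}),\qquad X\circ X'+t^{50}X'=r'g'+O(t^{10}), \tag{15}$$

with errors in the spectral norm. Subtracting and using (13), we get

$$\rho\,(X\circ Y-h)=t^{50}X'+O(t^{10}). \tag{16}$$

Take the trace of the first equation of (15) on one block. Since $X,X'\ge0$ and $Y\ge\frac12t^3I$, we obtain $\|X\|=O(mt^{-3})=O(t^{-4})$. As $G$ is cone-preserving,

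$$\|Y\|\le\|G(I)\|\,\|X\|+1=O(t^{-8}).$$

Let $\mu=\|X'\|$. We claim that $t^{50}\mu=O(t^{10})$. This is clear if $\mu\le t^{-40}$. Otherwise, let $v$ be a unit eigenvector of $X'$ for the eigenvalue $\mu$. The second equation of (15) gives $\mu\,v^TXv=O(1)$, so $v^TXv=O(t^{40})$. Consequently

$$|Xv|^2\le\|X\|\,v^TXv=O(t^{36}),\qquad v^T(X\circ Y)v=(Xv)^TYv=O(t^{10}).$$

Since $v^Thv\ge0$, (16) proves the claim.

Returning to (16), we have $\|X\circ Y-h\|=O(t^{10})$. This is at most $t^9$ for small $t$. □

*Proof of Theorem 3* We reduce from Proposition 2.

(a) Take $m=1$, so that $W=(\mathcal S^2)^N$. Let $\omega_1>\omega_2$ and $B_0\subseteq V_0$ be as in (2). In each block of $W$, with the hub listed first, put

$$g=\operatorname{diag}(\omega_1,\omega_2),\qquad g'=\operatorname{diag}(\omega_2,\omega_1).$$

Choose positive integers with $r/r'=\omega_1/\omega_2$. Then (13) holds with $\rho=r\omega_1-r'\omega_2>0$. The bound $\Gamma$ depends only on $\omega$. Fix a rational $t\le\min\{t_1,1\}$, and put $\varepsilon=t^{10}$.

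Let $k=N(r+r')$. Identify $B_0^k\subseteq V_0^k$ with $W^{r+r'}$, exchanging $c_1$ and $c_2$ in the last $Nr'$ factors. The projection of $w$ is then $(g,\dots,g,g',\dots,g')$. Extend (14) to $V$ by Proposition 1.

By that proposition and Lemmas 4 and 3, every $\varepsilon$-solution yields a solution of (3). The required bounds on $Me$ and $q$ hold because $t$ is a constant.

(b) Take $m=N$, so that $W=\mathcal S^{N+1}$. Put $r=r'=1$ and $\Gamma=\max\{\Lambda,2/\beta\}$. Let $t=1/T$, where $T$ is the least integer exceeding both $N$ and a sufficiently large constant depending on $\Gamma$. Put

$$n=(2N+1)\lceil2\Lambda T^{10}\rceil .$$

By the pigeonhole principle, some $2N+1$ diagonal entries of $w^{(n)}$ lie in an interval of length $t^{10}/2$. Let $\lambda$ be one of them. Either the largest or the smallest diagonal entry, say $\lambda_0$, satisfies $|\lambda_0-\lambda|\ge\beta/2$. It is not among the chosen entries, because $t^{10}<\beta$.

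Put $\rho=|\lambda_0-\lambda|$, and define

$$(g,g')=\begin{cases}(\lambda I+\rho h,\ \lambda I)&\text{if }\lambda_0>\lambda,\\[2pt](\lambda I,\ \lambda I-\rho h)&\text{if }\lambda_0<\lambda.\end{cases}$$

Then (13) holds, and the hypotheses of Lemma 4 are satisfied.

Arrange the $2N+2$ selected indices into two principal blocks of order $N+1$. Place the index of $\lambda_0$ at the hub whose weight is $\lambda_0$. These blocks form a subalgebra $W^2\subseteq\mathcal S^n$. The projection of $w^{(n)}$ onto it is within $t^{10}/2$ of $(g,g')$.

Extend (14) to $\mathcal S^n$ by Proposition 1. The extension is completely positive, since compression to principal blocks is completely positive. As $1/n\le t^{10}/2$, every $(1/n)$-solution projects to a $t^{10}$-solution of (14). Lemmas 4 and 3 then give a solution of (3).

Finally, $n$ is polynomial in $N$, and

$$\|Me\|=O(t^{-4})\le n,\qquad n^{-5}e\le t^{50}e\le q\le ne. \qquad\square$$

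**Remarks.** (2) Fix $V_0$ and a weight $\omega>0$ with rational eigenvalues. Theorems 2 and 3(a) classify the problem on the powers of $V_0$, for cone-preserving $M$ and $q>0$. It is solvable in polynomial time if $\omega$ is central, and it is PPAD-hard otherwise. Both statements remain true when $M$ is required to be self-adjoint.

(3) For self-adjoint $M$ and $w=e$, the solutions of (1) are the critical points of $\frac12\langle x,Mx\rangle+\langle q,x\rangle-\log\det x$. One might hope for a descent proof of Theorem 1 for general weights. Unless PPAD has polynomial algorithms, Theorem 3(a) excludes any method polynomial in the dimension and $1/\varepsilon$, even for uniformly bounded data. Corollary 2 locates the difficulty in the condition $x\circ y=w$: on $\mathcal S^n$, prescribing only the eigenvalues of $XY$ is tractable for the same class of $M$ and $q$.

(4) Theorem 2 does not give a polynomial method for general copositive LCPs, which are PPAD-hard by [3]. Theorem 3 concerns algebras of unbounded rank. It makes no assertion about a single Lorentz cone.

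Our last example needs no complexity assumption and applies in every fixed algebra. Together with Theorem 2, it shows that *$w>0$ is central if and only if (1) has a unique solution for all cone-preserving $M$ and all $q>0$.*

**Example 1:** Let $w>0$ be noncentral, and identify the subalgebra $B_0$ of (2) with $\mathcal S^2$. Choose $0<\delta<1$ with

$$(1-\delta)(\omega_1+\omega_2)>2\sqrt{\omega_1\omega_2}.$$

Put $\lambda_i=\sqrt{(1-\delta)/\omega_i}$ and $D=\operatorname{diag}(\lambda_1,-\lambda_2)$. On $B_0$, take $Y=DXD+\delta I$.

Let $X$ have diagonal entries $x_1,x_2$ and off-diagonal entry $\xi$, and put $u=\lambda_1\lambda_2\xi^2$. The equation $X\circ Y=\operatorname{diag}(\omega_1,\omega_2)$ becomes

$$x_i(\lambda_i^2x_i+\delta)=\omega_i+u\quad(i=1,2),\qquad \xi\,\psi=0,$$

where

$$\psi=2\delta+(\lambda_1-\lambda_2)(\lambda_1x_1-\lambda_2x_2).$$

The first two equations determine $x_i>0$ continuously from $u\ge0$. At $u=0$ we have $x_i=\omega_i$, and $\psi<0$ by the choice of $\delta$. As $u\to\infty$, we have $\lambda_ix_i=\sqrt u-\delta/(2\lambda_i)+o(1)$, so

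$$\psi\to2\delta+\frac{\delta(\lambda_1-\lambda_2)^2}{2\lambda_1\lambda_2}>0.$$

Hence $\psi$ vanishes at some $u>0$. This gives two solutions of the equations besides the one with $\xi=0$.

All three lie in the interior of the cone. Indeed, with $Z=\lambda_1\lambda_2X$, the matrix $Z+Y$ is diagonal and positive, and $(Z+Y)^2>Z^2+Y^2$. The square root is strictly operator monotone, so $Z+Y>|Z|$ and $Z+Y>|Y|$. Thus $Y>0$ and $X>0$.

Extend the data to $V$ by Proposition 1. The three points $X+(w-\omega_1c_1-\omega_2c_2)$ then solve IPS$(M,w,q)$, with $M$ self-adjoint and cone-preserving and $q>0$.
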